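\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{pr}{Proposition}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}
\newtheorem{ex}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\z}{\mathbf{z}}

\begin{document}

\begin{center}
{\Large\bf A Sharp Limit on Foresight in Optimal Growth\\[4pt] with Risk Sensitive Preferences}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract.} B\"auerle and Ja\'skiewicz proved that a one-sector growth model with i.i.d.\ shocks, unbounded utility and risk sensitive preferences has an optimal policy. We keep their definition of lifetime utility and let the agent learn each shock $m\ge1$ periods earlier. If output is continuous and non-decreasing in the shock, the Bellman operator is still a contraction and its fixed point is still the value function. Nevertheless, with utility $c^\sigma$, $0<\sigma<1$, Cobb--Douglas production, lognormal shocks and discount factor $\beta$, an optimal policy exists if and only if $\beta^m\ge\sigma^2$. Below this threshold no policy is optimal at any positive income, however small the positive risk sensitive coefficient is. The maximiser in the Bellman equation then satisfies the Euler and transversality conditions, but in states of value at least $v$ it guarantees only a utility of order $(\ln v)^2$. These facts follow from an integral test. The test is exact for utilities of power growth, technologies of multiplicative type and shocks with a regular upper tail.

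\section{Introduction}

This paper asks how far the existence of an optimal policy in the risk sensitive growth model of B\"auerle and Ja\'skiewicz (2018) can be extended. In that model lifetime utility follows the recursion of Hansen and Sargent (1995),
\begin{equation}\label{hs}
V_t=u(c_t)-\frac\beta\gamma\ln E_t\,e^{-\gamma V_{t+1}},\qquad \beta\in(0,1),\quad\gamma>0,
\end{equation}
and is defined as the limit of the utilities of truncated consumption streams. The function $u$ is non-negative and may be unbounded. B\"auerle and Ja\'skiewicz combine the weighted norm of Wessels (1977) with an inequality for associated random variables. They use this inequality twice: to show that the Bellman operator is a contraction, and to show that the maximiser in the Bellman equation is optimal.

Later work has widened the positive theory. Ren and Stachurski (2018) treat general risk sensitive programs with compact state spaces, and Ma, Stachurski and Toda (2022) give sufficient conditions for programs with unbounded rewards. Goswami, Rana and Siu (2022) add finitely many regimes to the growth model. Ma, Stachurski and Wu (2026) solve an income fluctuation problem driven by a finite Markov chain. On the negative side, recursions such as (\ref{hs}) may have several solutions for a given unbounded consumption process, see Christensen (2022) and Montrucchio and Stanca (2026). Bloise, Le Van and Vailakis (2024) trace multiple solutions of the Bellman equation to multiplicity in the utility recursion. In our model the Bellman operator is a contraction, and the obstacle lies in attaining the value.

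We change only the timing of information. The agent knows the shocks that will act on her present investment and on the next $m-1$ investments. The case $m=0$ is the original model. The case $m=1$ was studied for expected utility by Roy and Zilcha (2012), and longer leads are common in the literature on news shocks, see Schmitt-Groh\'e and Uribe (2012).

We first show that the Bellman equation and the Euler equation survive for every $m$. Our main result, Theorem \ref{thm3}, then determines when an optimal policy exists. Suppose that $u$ grows like $c^\sigma$ with $\sigma\in(0,1)$, that the technology is of multiplicative type (conditions (F3)--(F4)) and that the shock $\xi$ has a regular upper tail (condition (S)). Under our standing assumptions, an optimal policy exists if and only if
$$\int_1^\infty\frac{-\ln P(\ln\xi\ge r)}{r^{1+\kappa}}\,dr=\infty,\qquad\mbox{where }\ \kappa=\frac{m\ln\beta}{\ln\sigma}.$$
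When the integral converges, we also find the exact order of the utility that the Bellman maximiser guarantees. The test involves neither $\gamma$ nor the particular technology. In Example 1 of B\"auerle and Ja\'skiewicz it reads $\beta^m\ge\sigma^2$ for lognormal shocks and $\beta^m\ge\sigma$ for Pareto shocks. For these laws, a long enough lead destroys existence whatever $\beta$ and $\sigma$ are. We know of no earlier threshold of this kind.

The failure is caused by \emph{favourable} shocks. Informally, an agent with income $x$ who foresees an income far above $x^{1/\sigma}$ consumes almost nothing today. Along a run of good news with $\ln x_t$ of order $\sigma^{-t/m}$, she therefore postpones consumption for ever. Such a run has probability zero. A risk sensitive agent, however, weighs a scenario by its discounted relative entropy. For lognormal shocks this is of order $\sum_t\beta^t\sigma^{-2t/m}$, which is finite when $\beta^m<\sigma^2$. Endless postponement is a classical cause of non-existence, see Gale (1967) and Blackwell (1967). With expected utility it is excluded by the condition of Wessels, whereas here it occurs under that condition.

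Section 2 sets up the model. Section 3 treats the Bellman equation by the method of B\"auerle and Ja\'skiewicz. Section 4 derives the Euler equation and the estimates needed later. Section 5 proves the integral test, and Section 6 applies it to examples.

\section{The Model}

We write $\R_+=[0,\infty)$ and $\R_{++}=(0,\infty)$, and we fix an integer $m\ge1$. At date $t=0,1,\ldots$ the agent splits her income $x_t$ into consumption $c_t$ and investment $y_t$. Her next income is $x_{t+1}=f(y_t,\xi_t)$, where the shocks $\xi_t$ are i.i.d.\ with law $\nu$ on $\R_{++}$. When she chooses $y_t$, she knows $\xi_0,\ldots,\xi_{t+m-1}$. Hence the state is
$$s_t=(x_t,\xi_t,\ldots,\xi_{t+m-1})\in S:=\R_+\times\R_{++}^m,$$
and $s_0$ is given. A generic state is written $s=(x,\z)$ with $\z=(z_1,\ldots,z_m)$. If $y$ is invested and the newly revealed shock is $z$, the next state is
$$\tau(y,\z,z):=(f(y,z_1),z_2,\ldots,z_m,z).$$

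Four assumptions are in force throughout.
\begin{enumerate}
\item[(U1)] $u:\R_+\to\R_+$ is continuous, increasing and strictly concave, with $u(0)=0$.
\item[(U2)] $u\le dw$ for a constant $d$ and a continuous non-decreasing $w:\R_+\to[1,\infty)$.
\item[(F1)] $f:\R_+\times\R_{++}\to\R_+$ is continuous, non-decreasing in both arguments and concave in the first.
\item[(F2)] For some $\alpha\in(0,1/\beta)$ we have $\int w(f(x,z))\nu(dz)\le\alpha w(x)$ for all $x\ge0$.
\end{enumerate}
These are the assumptions of B\"auerle and Ja\'skiewicz (2018), except that we take the shocks to be positive and $f$ to be continuous and monotone in the shock.

For a Borel function $g:\R_{++}\to\R$ that is bounded from below, put
$$\rho(g):=-\frac1\gamma\ln\int e^{-\gamma g(z)}\nu(dz).$$
We need the following properties.
\begin{enumerate}
\item[(P1)] If $g\le h$, then $\rho(g)\le\rho(h)$, with equality only if $g=h$ $\nu$-a.e.
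\item[(P2)] $\rho$ is concave, and $\rho(g+a)=\rho(g)+a$ for constants $a$.
\item[(P3)] $\rho(g)\le\int g\,d\nu$, and $\rho(g)\le\sup_Ig-\gamma^{-1}\ln\nu(I)$ whenever $\nu(I)>0$.
\item[(P4)] $\rho(g+h)\le\rho(g)+\rho(h)$ if $g$ and $h$ are non-decreasing.
\end{enumerate}
The first three follow from the definition and the inequalities of H\"older and Jensen. Property (P4) is the key observation of B\"auerle and Ja\'skiewicz. It follows from Proposition \ref{cov} in the Appendix, applied to $e^{-\gamma g}$ and $e^{-\gamma h}$.

A \emph{policy} $\pi=(\pi_t)_{t\ge0}$ is a sequence of Borel maps that assign to each history $(s_0,y_0,\ldots,s_t)$ an investment in $[0,x_t]$. The set of policies is $\Pi$. A stationary policy is identified with its decision rule. Let $\pi^s$ be the continuation of $\pi$ after the initial state $s$ and the action $y=\pi_0(s)$. The finite horizon utilities are $J_0:=0$ and
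\begin{equation}\label{JT}
J_{T+1}(s,\pi):=u(x-y)+\beta\rho\big(J_T(\tau(y,\z,\cdot),\pi^s)\big).
\end{equation}
By (P1) they are non-decreasing in $T$.

\medskip\noindent{\it The problem statement.} Lifetime utility is
\begin{equation}\label{J}
J(s,\pi):=\lim_{T\to\infty}J_T(s,\pi).
\end{equation}
A policy is \emph{optimal at $s$} if it maximises $J(s,\cdot)$ over $\Pi$, and \emph{optimal} if it is optimal at every state. Definition (\ref{J}) is the one used by B\"auerle and Ja\'skiewicz (2018), Goswami, Rana and Siu (2022) and Ma, Stachurski and Wu (2026). All our statements about optimality refer to it.

\section{The Bellman Equation}

Let $F_j(s)$ be the income reached from $s$ after $j$ periods without consumption:
$$F_0(s):=x,\qquad F_j(s):=f(F_{j-1}(s),z_j),\quad 1\le j\le m.$$
These functions are continuous, non-decreasing in all coordinates and concave in $x$. They satisfy
\begin{equation}\label{shift}
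F_{j-1}(\tau(y,\z,z))=F_j(y,\z)\quad(1\le j\le m),\qquad F_m(\tau(y,\z,z))=f(F_m(y,\z),z).
\end{equation}
Fix $\bar\alpha\in(\alpha,1/\beta)$. Put $a_j:=\bar\alpha^{-j}$ for $0\le j<m$ and $a_m:=a_{m-1}/(\bar\alpha-\alpha)$, and define
$$W(s):=\sum_{j=0}^ma_jw(F_j(s)),\qquad \|v\|:=\sup_{s\in S}\frac{|v(s)|}{W(s)}.$$
Let $\mathcal B$ consist of the continuous functions $v:S\to\R_+$ with $\|v\|<\infty$ that are non-decreasing in all coordinates and concave in $x$. This is a complete metric space. For $v\in\mathcal B$ set
$$\widehat v(y,\z):=\rho\big(v(\tau(y,\z,\cdot))\big),\qquad
Lv(s):=\max_{y\in[0,x]}\big(u(x-y)+\beta\widehat v(y,\z)\big).$$

\begin{thm}\label{thm1}
Assume (U1)--(U2) and (F1)--(F2).
\begin{itemize}
\item[(a)] The equation $V=LV$ has exactly one solution $V\in\mathcal B$. The maximum in $LV(s)$ is attained at a unique point $i^*(s)$, and $i^*$ is continuous.
\item[(b)] $V(s)=\sup_{\pi\in\Pi}J(s,\pi)$ for all $s\in S$.
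\item[(c)] Some policy is optimal at $s_0$ if and only if $J(s_0,i^*)=V(s_0)$. In that case the process generated by $i^*$ from $s_0$ satisfies $J(s_t,i^*)=V(s_t)$ almost surely for every $t$.
\end{itemize}
\end{thm}

\begin{lem}\label{drift}
For $s\in S$ and $y\in[0,x]$ we have $\int W(\tau(y,\z,z))\nu(dz)\le\bar\alpha W(s)$.
\end{lem}

\begin{proof}
By (\ref{shift}), monotonicity and (F2), the integral is at most
$$\sum_{j=1}^ma_{j-1}w(F_j(s))+\alpha a_mw(F_m(s)).$$
Now use $a_{j-1}=\bar\alpha a_j$ for $j<m$ and $a_{m-1}+\alpha a_m=\bar\alpha a_m$.
\end{proof}

\begin{lem}\label{contr}
The operator $L$ is a contraction of $\mathcal B$ with modulus $\bar\alpha\beta$. For each $v\in\mathcal B$ the maximiser in $Lv(s)$ is unique and continuous in $s$.
\end{lem}

\begin{proof}
Let $v\in\mathcal B$. The function $\widehat v$ is continuous by bounded convergence. By (F1), (P1) and (P2), it is non-negative, non-decreasing and concave in $y$. Thus $Lv$ is non-negative, non-decreasing and concave in $x$. The maximiser is unique because $u$ is strictly concave. By Berge's theorem, it is continuous and so is $Lv$. Property (P3) and Lemma \ref{drift} give $\|Lv\|\le d+\bar\alpha\beta\|v\|$. Hence $Lv\in\mathcal B$.

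Let $v_1,v_2\in\mathcal B$ and $k:=\|v_1-v_2\|$. Then $v_1\le v_2+kW$, and both $v_2$ and $W$ are non-decreasing in the last coordinate. By (P1), (P4), (P3) and Lemma \ref{drift},
$$\widehat v_1(y,\z)\le\widehat v_2(y,\z)+k\bar\alpha W(s),\qquad y\in[0,x].$$
Taking maxima and using symmetry, we get $\|Lv_1-Lv_2\|\le\bar\alpha\beta k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
Lemma \ref{contr} and the contraction principle give (a), and also $L^T0\to V$.

Induction in (\ref{JT}) shows that $J_T(\cdot,\pi)\le V$ for every $\pi$, so $J(\cdot,\pi)\le V$. Conversely, let $\pi$ use at each date $t<T$ the maximiser associated with $v=L^{T-1-t}0$. Then $J(\cdot,\pi)\ge J_T(\cdot,\pi)=L^T0$. Letting $T\to\infty$ proves (b).

For (c), let $\pi$ be optimal at $s$ and put $y=\pi_0(s)$. Passing to the limit in (\ref{JT}), we obtain
$$V(s)=u(x-y)+\beta\rho\big(J(\tau(y,\z,\cdot),\pi^s)\big)\le u(x-y)+\beta\widehat V(y,\z)\le V(s).$$
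Therefore $y=i^*(s)$ and, by (P1), $\pi^s$ is optimal at $\tau(y,\z,z)$ for $\nu$-almost all $z$. Induction on $T$ in (\ref{JT}) now shows that $J_T(s,\pi)=J_T(s,i^*)$ whenever $\pi$ is optimal at $s$. So $i^*$ is optimal at $s$ as well. The same argument, applied repeatedly to $\pi=i^*$, gives the last assertion.
\end{proof}

From now on we write $c^*(s):=x-i^*(s)$ and $s^z:=\tau(i^*(s),\z,z)$.

\section{The Euler Equation}

We now specialise the model. Below, $f'$ denotes the derivative with respect to $y$.
\begin{enumerate}
\item[(U3)] $u$ is continuously differentiable on $\R_{++}$, and $u'(c)\to\infty$ as $c\to0$.
\item[(U4)] For some $\sigma\in(0,1)$, the ratios $u'(c)/c^{\sigma-1}$ and $w(c)/c^\sigma$ are bounded and bounded away from zero on $[1,\infty)$.
\item[(F3)] $f(y,kz)\le kf(y,z)$ for all $y\ge0$, $z>0$ and $k\ge1$.
\item[(F4)] $f(\cdot,z)$ is continuously differentiable on $\R_{++}$. Moreover, for some $\eta\in(0,1]$,
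$$yf'(y,z)\ge\eta f(y,z)\quad\mbox{and}\quad f(1,z)\ge\eta z\qquad\mbox{for all }y,z>0.$$
\end{enumerate}
Conditions (F3) and (F4) hold, for instance, for $f(y,z)=zy^\theta+(1-\delta)y$ with $\theta\in(0,1]$ and $\delta\in[0,1]$. We shall often use the inequality $f(ky,z)\le kf(y,z)$ for $k\ge1$, which follows from (F1). Together with (F4) it gives
\begin{equation}\label{flow}
f(y,z)\ge\eta z\min\{1,y\}.
\end{equation}
Let $q_s$ be the probability measure whose density with respect to $\nu$ is proportional to $e^{-\gamma V(s^z)}$.

\begin{thm}\label{thm2}
Assume (U1)--(U4), (F1), (F2) and (F4), and let $s\in S$ have $x>0$.
\begin{itemize}
\item[(a)] We have $0<i^*(s)<x$ and
$$u'(c^*(s))=\beta f'(i^*(s),z_1)\int u'(c^*(s^z))\,q_s(dz).$$
\item[(b)] The process generated by $i^*$ from $s$ satisfies the transversality condition
$$\lim_{t\to\infty}\beta^tE\big[x_tu'(c_t)\big]=0,$$
both when each new shock is drawn from $\nu$ and when it is drawn from $q_{s_t}$.
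\end{itemize}
\end{thm}

The next two lemmas need only (U1)--(U2) and (F1)--(F2). They rest on the fact that an extra unit of income can be carried forward for $m$ periods without risk.

\begin{lem}\label{mono}
For $1\le j\le m$ and every $\z$, the function $y\mapsto\beta\widehat V(y,\z)-\beta^ju(F_j(y,\z))$ is non-decreasing.
\end{lem}

\begin{proof}
Call this assertion $(B_j)$. Let $(A_j)$ be the assertion that $V-\beta^ju\circ F_j$ is non-decreasing in $x$. Fix $s$ and $h>0$, and put $y=i^*(s)$ and $c=c^*(s)$. Since extra income may be consumed,
\begin{equation}\label{eat}
V(x+h,\z)-V(x,\z)\ge u(c+h)-u(c).
\end{equation}
The right-hand side is at least $u(x+h)-u(x)$, so $(A_0)$ holds.

By (\ref{shift}) and (P2),
$$\widehat V(y',\z)-\beta^{j-1}u(F_j(y',\z))=\rho\big((V-\beta^{j-1}u\circ F_{j-1})(\tau(y',\z,\cdot))\big),\qquad y'\ge0.$$
Hence $(A_{j-1})$ implies $(B_j)$. Since extra income may also be invested, $(B_j)$ yields
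\begin{align*}
V(x+h,\z)-V(x,\z)&\ge\beta\widehat V(y+h,\z)-\beta\widehat V(y,\z)\\
&\ge\beta^j\big[u(F_j(y+h,\z))-u(F_j(y,\z))\big].
\end{align*}
As $u\circ F_j$ is concave in its first argument, the last bracket does not increase when $y$ is replaced by $x$. Thus $(B_j)$ implies $(A_j)$, which completes the induction.
\end{proof}

\begin{lem}\label{ineq}
Let $s\in S$, $y=i^*(s)$ and $c=c^*(s)$. Then
\begin{equation}\label{save}
\beta^j\big[u(F_j(x,\z))-u(F_j(y,\z))\big]\le u(c),\qquad1\le j\le m.
\end{equation}
If $x>0$, then also
\begin{equation}\label{marg}
xu'_+(c)\le V(s).
\end{equation}
\end{lem}

\begin{proof}
Investing all of $x$ is feasible, so $u(c)\ge\beta\widehat V(x,\z)-\beta\widehat V(y,\z)$. Now (\ref{save}) follows from Lemma \ref{mono}. Since $V(\cdot,\z)$ is concave and non-negative, the left-hand side of (\ref{eat}) is at most $hV(s)/x$. Dividing by $h$ and letting $h\to0$ gives (\ref{marg}).
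\end{proof}

\begin{lem}\label{inv}
Assume in addition (U3), (U4) and (F4). For each $\varepsilon>0$ there is $\varepsilon'>0$ such that $i^*(s)\ge\varepsilon'$ whenever $x\ge\varepsilon$ and $z_1\ge\varepsilon$.
\end{lem}

\begin{proof}
Put $\phi(a):=\inf\{Xu'(X)/a:X\ge\eta\varepsilon a\}$ for $a>0$. For any $X_0>0$,
$$\phi(a)\ge\min\Big\{\eta\varepsilon u'(X_0),\ \frac1a\inf_{X\ge X_0}Xu'(X)\Big\},$$
and the last infimum is positive by (U4). Hence, by (U3), $\phi(a)\to\infty$ as $a\to0$. Choose $\varepsilon'\le\min\{1,\varepsilon/2\}$ with $\beta\eta\phi(\varepsilon')>u'(\varepsilon/2)$.

Suppose that $y=i^*(s)<\varepsilon'$, and put $X=f(\varepsilon',z_1)$. By (\ref{flow}), $X\ge\eta\varepsilon\varepsilon'$. For $0<h\le\varepsilon'-y$, the optimality of $y$, Lemma \ref{mono}, concavity and (F4) give
\begin{align*}
u(x-y)-u(x-y-h)&\ge\beta\big[u(f(y+h,z_1))-u(f(y,z_1))\big]\\
&\ge\beta hu'(X)f'(\varepsilon',z_1)\ge\beta\eta\phi(\varepsilon')h.
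\end{align*}
Thus $u'(x-y)>u'(\varepsilon/2)$. This is impossible, since $x-y\ge\varepsilon/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
Put $y=i^*(s)$. Lemma \ref{inv} gives $y>0$, while (\ref{marg}) and (U3) give $y<x$. Near $x$, the concave function $V(\cdot,\z)$ dominates the differentiable function $u(\cdot-y)+\beta\widehat V(y,\z)$, and the two agree at $x$. As in Benveniste and Scheinkman (1979), it follows that $V$ is differentiable in $x$ with derivative $u'(c^*(s))$.

By (\ref{marg}), the derivative of $e^{-\gamma V}$ in $x$ is bounded in absolute value by $\gamma Ve^{-\gamma V}/x\le1/x$. Since $f(y,z_1)>0$, we may therefore differentiate $\widehat V(y,\z)$ under the integral sign. The first order condition at $y$ is then the equation in (a).

Proposition \ref{cov}, applied to $-W(s^z)$ and $e^{-\gamma V(s^z)}$, and Lemma \ref{drift} yield
$$\int W(s^z)q_s(dz)\le\int W(s^z)\nu(dz)\le\bar\alpha W(s).$$
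By (\ref{marg}), under either law $\beta^tE[x_tu'(c_t)]\le\|V\|(\bar\alpha\beta)^tW(s)$. This proves (b).
\end{proof}

\section{Existence of an Optimal Policy}

Define
$$\bar\nu(z):=\nu([z,\infty)),\qquad\psi(r):=-\ln\bar\nu(e^r)\in[0,\infty],\qquad\kappa:=\frac{m\ln\beta}{\ln\sigma}>0.$$
Thus $\sigma^\kappa=\beta^m$. For $b>0$ put
$$\Psi(b):=\int_1^\infty\frac{\psi(br)}{r^{1+\kappa}}\,dr=b^\kappa\int_b^\infty\frac{\psi(r)}{r^{1+\kappa}}\,dr.$$
For the negative part of the theorem we use one condition on the tail of the shock.
\begin{enumerate}
\item[(S)] There is $K>1$ such that $\bar\nu(Kz)\le\frac12\bar\nu(z)$ for all $z\ge1$.
\end{enumerate}
It suffices to check (S) for $z\ge z_0$ with some $z_0\ge1$, since $K$ may then be replaced by $Kz_0$. Lognormal, Pareto, gamma and bounded shocks all satisfy it. The utility that $i^*$ guarantees in states of value at least $v$ is
$$G(v):=\inf\{J(s,i^*):s\in S,\ V(s)\ge v\}.$$

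\begin{thm}\label{thm3}
Assume (U1)--(U4) and (F1)--(F3).
\begin{itemize}
\item[(a)] If $\Psi(1)=\infty$, then $i^*$ is optimal.
\item[(b)] If $\Psi(1)<\infty$ and (F4) and (S) hold, then no policy is optimal at any state with $x>0$.
\item[(c)] Under the assumptions of (b), there is a constant $C$ such that for all large $v$
$$C^{-1}\Psi(\ln v)\le G(v)\le C\Psi(\ln v).$$
In particular, $G(v)=O((\ln v)^\kappa)$.
\end{itemize}
\end{thm}

For the rest of this section, (U1)--(U4) and (F1)--(F3) are assumed. The letter $C$ denotes a positive constant that depends only on the model and may change from line to line. Numbered constants are fixed and at least one. By (U4), the ratios of the three functions $1+u(x)$, $w(x)$ and $(1+x)^\sigma$ are bounded on $\R_+$.

The two formulas for $\Psi$ show that it is non-decreasing and that
\begin{equation}\label{doub}
\psi(b)/\kappa\le\Psi(b),\qquad\Psi(kb)\le k^\kappa\Psi(b)\quad(k\ge1).
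\end{equation}
Hence $\Psi$ is finite either everywhere or nowhere, and $\Psi(b)\to\infty$ as $b\to\infty$. For $\lambda>1$ put $\Sigma_\lambda(b):=\sum_{n\ge0}\lambda^{-n\kappa}\psi(b\lambda^n)$. Splitting the first integral at the points $\lambda^n$, we obtain
\begin{equation}\label{series}
\lambda^{-\kappa}\Psi(b)\le\Psi(b/\lambda)\le\frac{1-\lambda^{-\kappa}}\kappa\,\Sigma_\lambda(b)\le\Psi(b).
\end{equation}

We abbreviate $U:=J(\cdot,i^*)$ and $U_T:=J_T(\cdot,i^*)$. For a Borel function $g:S\to\R_+$ let
$$L_*g(s):=u(c^*(s))+\beta\rho\big(z\mapsto g(s^z)\big).$$
Then $U_T=L_*^T0$ and $V=L_*V$. By bounded convergence, also $U=L_*U$.

A \emph{path} is the sequence of states generated by $i^*$ from some $s_0$ and an arbitrary deterministic sequence of positive numbers $\xi_m,\xi_{m+1},\ldots$. Our first lemma says that consumption can stay small relative to the initial value only along a path with very large shocks.

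\begin{lem}\label{fast}
There are constants $b_0>0$ and $C$ with the following property. Suppose that a path and a number $A$ satisfy $\beta^t(1+u(c_t))\le A$ for all $t$, and that
$$b:=\ln\frac{1+V(s_0)}A\ge b_0.$$
Then $\sum_{t\ge m}\beta^t\psi(\ln\xi_t)\ge\Psi(b)/C$.
\end{lem}

\begin{proof}
Put $p_t:=\beta^t(1+x_t)^\sigma/A$. By (\ref{save}) and (\ref{shift}),
$$\beta^ju(F_j(s_t))\le u(c_t)+\beta^ju(F_{j-1}(s_{t+1})),\qquad 1\le j\le m.$$
Iterating and using $c_t\le x_t$, we get $\beta^ju(F_j(s_t))\le\sum_{i=0}^ju(x_{t+i})$ for $0\le j\le m$. Since $V\le\|V\|W$ and $w\le C(1+u)$, it follows that
\begin{equation}\label{one}
\frac{\beta^t(1+V(s_t))}A\le C_1\max_{0\le j\le m}p_{t+j}.
\end{equation}
On the other hand, $u'_+(c)\ge u'(1+c)\ge(1+c)^{\sigma-1}/C$. So (\ref{marg}) gives
$$1+x_t\le C(1+V(s_t))(1+c_t)^{1-\sigma},$$
which is trivially true for $x_t=0$ as well. Raise this inequality to the power $\sigma$ and multiply by $\beta^t/A$. In view of (\ref{one}), we find
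\begin{equation}\label{two}
p_t\le C\Big(\frac{\beta^t(1+V(s_t))}A\Big)^\sigma\Big(\frac{\beta^t(1+u(c_t))}A\Big)^{1-\sigma}
\le C_2\Big(\max_{0\le j\le m}p_{t+j}\Big)^\sigma.
\end{equation}

Define
$$M_n:=\max_{0\le t\le nm}\ln p_t-\frac{\ln C_2}{1-\sigma},\qquad n\ge1.$$
By (\ref{two}), $M_n\le\sigma M_{n+1}$. By (\ref{one}) with $t=0$, we have $M_1\ge b/2$ if $b_0$ is large. Consequently,
\begin{equation}\label{gap}
M_{n+1}-M_n\ge(1-\sigma)M_{n+1}\ge\tfrac12(1-\sigma)\,b\,\sigma^{-n},\qquad n\ge1.
\end{equation}

By (F1) and (F3), $f(y,z)\le f(1,1)\max\{1,y\}\max\{1,z\}$. Hence $\ln p_{t+1}\le\ln p_t+\ln^+\xi_t+C_3$, and therefore
$$M_{n+1}-M_n\le\sum_{t=nm}^{nm+m-1}(\ln^+\xi_t+C_3).$$
Put $\varepsilon:=(1-\sigma)/(4m)$ and require $b_0\ge C_3/\varepsilon$. Comparison with (\ref{gap}) shows that for every $n\ge1$ there is a date $t\in[nm,nm+m-1]$ with $\ln\xi_t\ge\varepsilon b\sigma^{-n}$. Since $\beta^m=\sigma^\kappa$,
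$$\sum_{t\ge m}\beta^t\psi(\ln\xi_t)\ge\sum_{n\ge1}\beta^{(n+1)m}\psi(\varepsilon b\sigma^{-n})=\beta^{2m}\,\Sigma_{1/\sigma}(\varepsilon b/\sigma).$$
The assertion follows from (\ref{series}) and (\ref{doub}).
\end{proof}

The next lemma bounds $U$ from below in terms of a single path.

\begin{lem}\label{path}
From every $s_0\in S$ there is a path such that
$$\sum_{t\ge0}\beta^tu(c_t)+\frac1{2\gamma}\sum_{t\ge m}\beta^t\psi(\ln\xi_t)\le U(s_0)+\frac{\ln2}{\gamma(1-\beta)}.$$
\end{lem}

\begin{proof}
We have $\nu\{z:\bar\nu(z)\le p\}\le p$ for $p\in[0,1]$. Hence $\int\bar\nu^{-1/2}d\nu\le\int_0^1p^{-1/2}dp=2$. We claim that for every Borel $g:\R_{++}\to\R_+$ some $z$ satisfies
$$g(z)+\frac{\psi(\ln z)}{2\gamma}\le\rho(g)+\frac{\ln2}\gamma.$$
Otherwise $e^{-\gamma g(z)}<\frac12e^{-\gamma\rho(g)}\bar\nu(z)^{-1/2}$ for all $z$, and integration gives $e^{-\gamma\rho(g)}<e^{-\gamma\rho(g)}$.

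Given $s_t$, apply the claim to $g(z)=U(s_t^z)$ and take the resulting point as $\xi_{t+m}$. Since $U=L_*U$,
$$u(c_t)+\frac\beta{2\gamma}\psi(\ln\xi_{t+m})+\beta U(s_{t+1})\le U(s_t)+\frac{\ln2}\gamma.$$
Multiply by $\beta^t$ and sum over $t$, using $U\ge0$ and $\beta^{t+m}\le\beta^{t+1}$.
\end{proof}

In the opposite direction, we construct a run of good news during which the agent never consumes more than one unit.

\begin{lem}\label{trap}
Assume (F4), (S) and $\Psi(1)<\infty$, and let $D\ge1$. For all sufficiently large $b$ there are intervals $I_0,\ldots,I_{m-1}$ of positive $\nu$-measure such that
$$U(s)\le C\Psi(b)\qquad\mbox{for all }s\in B_0:=[e^b,De^b]\times I_0\times\cdots\times I_{m-1}.$$
\end{lem}

\begin{proof}
We first show that there is a constant $C_4$ such that
\begin{equation}\label{small}
x>0,\quad F_m(s)\ge1,\quad F_m(s)^\sigma\ge C_4x\qquad\Longrightarrow\qquad c^*(s)\le1.
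\end{equation}
Put $c=c^*(s)$. By (F4) and the chain rule, $x\,\partial F_m/\partial x\ge\eta^mF_m$. Inequality (\ref{save}) with $j=m$, the concavity of $u\circ F_m$ in $x$ and (U4) now give
$$u(c)\ge\beta^mc\,u'(F_m(s))\frac{\partial F_m}{\partial x}(s)\ge\frac{c\,F_m(s)^\sigma}{Cx}.$$
If $c>1$, then $u(c)\le cu(1)$, and so $F_m(s)^\sigma\le Cu(1)x$. Thus (\ref{small}) holds with any $C_4>Cu(1)$.

Next we choose target incomes $\ell_t$. Put
$$\lambda:=\sigma^{-1/m},\qquad t_0:=1+\frac{\sigma m}{1-\sigma},\qquad M:=\frac{\ln(2KDC_4)}{1-\sigma},$$
and define
$$\ln\ell_t:=(b+Mt_0)\lambda^t-M(t+t_0),\qquad t\ge0.$$
Then $\ell_0=e^b$. Since $\sigma\lambda^m=1$, we have $\sigma\ln\ell_{t+m}-\ln\ell_t=M(1-\sigma)(t+1)$, whence
\begin{equation}\label{target}
\ell_{t+m}^\sigma\ge C_4D(2K)^t\ell_t.
\end{equation}
Moreover, $\ln(\ell_{t+1}/\ell_t)\ge b(\lambda-1)-M$. For large $b$ and all $t$ we therefore have $\ell_t\ge2$ and
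$$f(\ell_t/2,1)\le\ell_tf(1,1)\le\ell_{t+1}\le f(\ell_t/2,\ell_{t+1}/\eta),$$
where the last step uses (\ref{flow}). By continuity there is $r_t\in[1,\ell_{t+1}/\eta]$ with $f(\ell_t/2,r_t)=\ell_{t+1}$. If $b$ is large, then $\ln r_t\le2b\lambda^{t+1}$ for all $t$. Put $I_t:=[r_t,Kr_t]$. Condition (S) gives $\nu(I_t)\ge\bar\nu(r_t)/2$, so
\begin{equation}\label{cost}
-\ln\nu(I_t)\le\ln2+\psi(2b\lambda^{t+1}).
\end{equation}
The right-hand side is finite by (\ref{doub}).

Consider the sets
$$B_t:=[\ell_t,D(2K)^t\ell_t]\times I_t\times\cdots\times I_{t+m-1},$$
and let $s\in B_t$. By monotonicity and the choice of the numbers $r_t$, we have $F_j(s)\ge\ell_{t+j}$ for $j\le m$. So (\ref{target}) and (\ref{small}) imply $c^*(s)\le1$. In particular $i^*(s)\ge\ell_t/2$, and by (F1) and (F3),
$$\ell_{t+1}\le f(i^*(s),z_1)\le f\big(D(2K)^t\ell_t,Kr_t\big)\le D(2K)^{t+1}\ell_{t+1}.$$
Thus $s^z\in B_{t+1}$ for every $z\in I_{t+m}$. By (P3),
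$$\sup_{B_t}U_{T+1}\le u(1)-\frac\beta\gamma\ln\nu(I_{t+m})+\beta\sup_{B_{t+1}}U_T.$$
We iterate this inequality down to $U_0=0$ and use (\ref{cost}). Since $\lambda^{-\kappa}=\beta$, for every $T$ we get
$$\sup_{B_0}U_T\le\frac{u(1)+\gamma^{-1}\ln2}{1-\beta}+\frac1\gamma\Sigma_\lambda(2b\lambda^{m+1}).$$
By (\ref{series}) and (\ref{doub}), this is at most $C\Psi(b)$ for large $b$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
Fix $s\in S$ and put
$$A:=1+U(s)+\frac{\ln2}{\gamma(1-\beta)},\qquad b:=\ln\frac{1+V(s)}A.$$
The path from $s$ given by Lemma \ref{path} satisfies $\beta^t(1+u(c_t))\le A$ for all $t$, and also $\sum_{t\ge m}\beta^t\psi(\ln\xi_t)\le2\gamma A$. Hence, by Lemma \ref{fast},
\begin{equation}\label{alt}
b<b_0\qquad\mbox{or}\qquad\Psi(b)\le CA.
\end{equation}

Part (a). Here $\Psi\equiv\infty$, so the first alternative in (\ref{alt}) holds at every state. Thus $V\le k(1+U)$ for some constant $k>1$. We finish with an argument familiar from the theory of monotone concave operators, compare Marinacci and Montrucchio (2019). By (P1) and (P2), the operator $L_*^T$ is monotone and concave, and $L_*^T(g+k)=L_*^Tg+\beta^Tk$. Writing $U$ as a convex combination of $kU$ and $0$, we find
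$$U=L_*^TU\ge\frac1kL_*^T(kU)+\Big(1-\frac1k\Big)U_T.$$
Therefore
$$V=L_*^TV\le L_*^T(kU)+\beta^Tk\le kU-(k-1)U_T+\beta^Tk.$$
Letting $T\to\infty$ gives $V\le U$. By Theorem \ref{thm1}(b), $i^*$ is optimal.

Part (b). Fix $s_0$ with $x_0>0$. Apply Lemma \ref{inv} and (\ref{flow}) successively at the dates $0,\ldots,m$. This gives a number $\underline y>0$, depending only on $s_0$, such that every path from $s_0$ with $\xi_m\ge1$ satisfies
$$\underline y\le y_m\le F_m(s_0).$$
Put $D:=KF_m(s_0)/\underline y$, and let $B_0$ be the set in Lemma \ref{trap} for a large $b$. On $B_0$ we have
$$U\le C\Psi(b)\le C\Psi(1)b^\kappa\qquad\mbox{and}\qquad V\ge u(e^b)\ge e^{\sigma b}/C.$$
Choose $b$ so large that $U<V$ on $B_0$ and $e^b\ge f(\underline y,1)$. By (\ref{flow}) and continuity, there is $r\ge1$ with $f(\underline y,r)=e^b$. The event
$$\xi_m\in[r,Kr],\qquad\xi_{m+1+j}\in I_j\quad(0\le j<m)$$
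has positive probability, because $\nu([r,Kr])\ge\bar\nu(r)/2>0$. On this event (F1) and (F3) give $e^b\le x_{m+1}\le De^b$, that is, $s_{m+1}\in B_0$. So $U(s_{m+1})<V(s_{m+1})$ with positive probability. By Theorem \ref{thm1}(c), no policy is optimal at $s_0$.

Part (c). Apply Lemma \ref{trap} with $D=1$ and $b=(2/\sigma)\ln v$. For large $v$ we have $V\ge v$ on $B_0$. Hence $G(v)\le C\Psi(b)$, and the upper bound follows from (\ref{doub}).

For the lower bound, let $V(s)\ge v$ with $\ln v\ge2b_0$, and take $A$ and $b$ as in (\ref{alt}). If $A\le\sqrt v$, then $b\ge\frac12\ln v\ge b_0$, so (\ref{alt}) and (\ref{doub}) give $A\ge\Psi(\ln v)/C$. If $A>\sqrt v$, the same bound holds for large $v$, since $\Psi(\ln v)\le\Psi(1)(\ln v)^\kappa$. Finally, $A-U(s)$ is a constant and $\Psi(\ln v)\to\infty$. This proves the lower bound.
\end{proof}

\begin{rmk}
For $m=0$, consumption increases with the state, so the functions $U_T$ are non-decreasing. This is why B\"auerle and Ja\'skiewicz can apply (P4) a second time and obtain $V\le U_T+(\alpha\beta)^T\|V\|_ww$. With foresight, $V$ is still monotone, but good news may lower consumption and $U_T$ need not be monotone. Theorem \ref{thm3}(b) shows that no other argument can replace this step.

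With expected utility in place of $\rho$, the difficulty does not arise. In that case $V(s_0)-U_T(s_0)=\beta^TE[V(s_T)]$, which tends to zero by Lemma \ref{drift}. Thus, under the assumptions of part (b), an optimal policy exists for $\gamma=0$ and for no $\gamma>0$.
\end{rmk}

\begin{rmk}
In case (b), $U$ and $V$ are two different solutions of $g=L_*g$ with finite norm, although $L$ is a contraction of $\mathcal B$. Definition (\ref{J}) selects the smaller one. Parts (b) and (c) make no claim about criteria that use a non-zero terminal value in (\ref{JT}). With the terminal value $V$, for instance, $i^*$ trivially attains $V$.
\end{rmk}

\section{Examples}

We apply Theorem \ref{thm3} to two standard technologies. In both examples $u(c)=c^\sigma$ with $\sigma\in(0,1)$, and $\mu:=\int z^\sigma\nu(dz)$ is finite.

\begin{ex}\label{cd}
{\it Cobb--Douglas production.} Let
$$x_{t+1}=\xi_ty_t^\theta+(1-\delta)y_t,\qquad\theta\in(0,1),\quad\delta\in[0,1].$$
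For $\delta=1$ this is the technology in Example 1 of B\"auerle and Ja\'skiewicz. Fix $\alpha\in(1,1/\beta)$ and choose $R\ge1$ so large that $\mu x^{\theta\sigma}\le(\alpha-1)(R+x^\sigma)$ for all $x\ge0$. With $w(x)=R+x^\sigma$,
$$\int w(f(x,z))\nu(dz)\le R+\mu x^{\theta\sigma}+x^\sigma\le\alpha w(x).$$
Hence (U1)--(U4) and (F1)--(F4) hold, with $\eta=\theta$. Theorem \ref{thm3} gives the following conclusions for every $\gamma>0$.
\begin{enumerate}
\item[(i)] {\it Lognormal shocks.} If $\ln\xi$ is normal with variance $\varsigma^2>0$, then $\psi(r)\sim r^2/(2\varsigma^2)$. So $\Psi(1)=\infty$ exactly when $\kappa\le2$, and
$$\mbox{an optimal policy exists}\quad\Longleftrightarrow\quad\beta^m\ge\sigma^2.$$
If $\beta^m<\sigma^2$, then $G(v)$ is of exact order $(\ln v)^2$. For $\beta=0.96$ and $\sigma=0.9$, an optimal policy exists with five periods of foresight but not with six. For $\beta=0.9$ and $\sigma=0.95$, one period is already too much.
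\item[(ii)] {\it Pareto shocks.} If $\bar\nu(z)=z^{-a}$ for $z\ge1$, where $a>\sigma$, then $\psi(r)=ar$ for $r\ge0$. An optimal policy exists if and only if $\beta^m\ge\sigma$. Otherwise $G(v)$ is of exact order $\ln v$.
\item[(iii)] {\it Arbitrary shocks.} Markov's inequality gives $\psi(r)\ge\sigma r-\ln\mu$, so $\Psi(1)=\infty$ whenever $\kappa\le1$. In view of (ii), an optimal policy exists for \emph{every} law with $\mu<\infty$ if and only if $\beta^m\ge\sigma$.
\item[(iv)] {\it Light tails.} If $\int\exp(z^\varepsilon)\nu(dz)<\infty$ for some $\varepsilon>0$, then $\psi(r)\ge e^{\varepsilon r}-C$. An optimal policy then exists for every $m$.
\end{enumerate}
\end{ex}

\begin{ex}
{\it Saving at a known interest rate.} Let $x_{t+1}=\xi_ty_t$ and assume that $\beta\mu<1$. Then (U1)--(U4) and (F1)--(F4) hold with $w(x)=1+x^\sigma$, $\alpha=\max\{1,\mu\}$ and $\eta=1$. Conclusions (i), (ii) and (iv) of Example \ref{cd} carry over to the laws that satisfy $\beta\mu<1$. For $m=1$ the agent simply saves in a riskless one-period bond whose gross return is redrawn every period. If this return is lognormal and $\beta<\sigma^2$, she has no optimal saving plan at any positive wealth.
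\end{ex}

\begin{rmk}
For $m=1$, the shock $\xi_t$ can be read as an i.i.d.\ regime that is observed before investment. This is the timing in Goswami, Rana and Siu (2022), who assume finitely many regimes and a growth bound that is uniform in the next regime. In Example \ref{cd}, take $\nu(\{2^k\})=3\cdot4^{-k}$ for $k\ge1$. This law has a finite mean, satisfies (S) with $K=4$, and $\psi$ grows linearly. Hence there is no optimal policy if $\beta<\sigma$. Their existence theorem therefore does not extend to countably many regimes under the averaged growth bound of Lemma \ref{drift}.
\end{rmk}

\section{Appendix}

We use Chebyshev's association inequality in the following form, see Theorem A.19 in Devroye, Gy\"orfi and Lugosi (1996).

\begin{pr}\label{cov}
If $g$ and $h$ are non-increasing real functions on $\R_{++}$, and $g$, $h$ and $gh$ are $\nu$-integrable, then
$$\int gh\,d\nu\ge\int g\,d\nu\int h\,d\nu.$$
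\end{pr}

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

B\"auerle, N., Ja\'skiewicz, A., 2018. Stochastic optimal growth model with risk sensitive preferences. Journal of Economic Theory 173, 181--200. Numbering refers to arXiv:1509.05638.

Benveniste, L.M., Scheinkman, J.A., 1979. On the differentiability of the value function in dynamic models of economics. Econometrica 47, 727--732.

Blackwell, D., 1967. Positive dynamic programming. Proceedings of the Fifth Berkeley Symposium on Mathematical Statistics and Probability, vol.~1, 415--418.

Bloise, G., Le Van, C., Vailakis, Y., 2024. Do not blame Bellman: it is Koopmans' fault. Econometrica 92, 111--140.

Christensen, T.M., 2022. Existence and uniqueness of recursive utilities without boundedness. Journal of Economic Theory 200. arXiv:2008.00963.

Devroye, L., Gy\"orfi, L., Lugosi, G., 1996. A Probabilistic Theory of Pattern Recognition. Springer, New York.

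Gale, D., 1967. On optimal development in a multi-sector economy. Review of Economic Studies 34, 1--18.

Goswami, A., Rana, N., Siu, T.K., 2022. Regime switching optimal growth model with risk sensitive preferences. Journal of Mathematical Economics 101. arXiv:2110.15025.

Hansen, L.P., Sargent, T.J., 1995. Discounted linear exponential quadratic Gaussian control. IEEE Transactions on Automatic Control 40, 968--971.

Ma, Q., Stachurski, J., Toda, A.A., 2022. Unbounded dynamic programming via the Q-transform. Journal of Mathematical Economics 100. arXiv:2012.00219.

Ma, Q., Stachurski, J., Wu, B., 2026. Risk sensitivity and stationary equilibrium in incomplete markets. arXiv:2610.30956.

Marinacci, M., Montrucchio, L., 2019. Unique Tarski fixed points. Mathematics of Operations Research 44, 1174--1191.

Montrucchio, L., Stanca, L., 2026. Uniqueness of recursive utility with unbounded consumption and non-expected utility. arXiv:2610.03157.

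Ren, G., Stachurski, J., 2018. Dynamic programming with recursive preferences: optimality and applications. arXiv:1812.05748.

Roy, S., Zilcha, I., 2012. Stochastic growth with short-run prediction of shocks. Economic Theory 51, 539--580.

Schmitt-Groh\'e, S., Uribe, M., 2012. What's news in business cycles. Econometrica 80, 2733--2764.

Wessels, J., 1977. Markov programming by successive approximations with respect to weighted supremum norms. Journal of Mathematical Analysis and Applications 58, 326--335.

\endgroup

\end{document}
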